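# On the Price of Confidence in Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Kearns and Schapire asked for a combinatorial parameter that governs the sample complexity of weak learning, as the Vapnik-Chervonenkis dimension does for strong learning. We work in their model: distribution-free learning with randomized hypotheses and inverse-polynomial advantage. The failure probability δ is a fixed constant. We show that in this model confidence cannot be boosted at any bounded cost in examples. For all constants $0<\delta_0<\delta_1<1$ with $\delta_0<1/2$, there is a polynomial-time learnable class of dimension $d=\Theta(n)$ that is weakly learnable from $O(1)$ examples at failure probability $\delta_1$, but requires $\Omega(d)$ examples at $\delta_0$.

More generally, every polynomially bounded, non-increasing dependence on $\delta\in(0,1/2)$ is the weak sample complexity of some class, up to constant factors and an arbitrarily small shift in δ. We also give two classes, each weakly learnable from $O(\log(2/\delta))$ examples, whose union requires $\Omega(d)$ examples for every fixed $\delta<1/2$. So for $\delta<1/2$, weak sample complexity is characterized by no parameter that is independent of δ, and by no parameter that is stable under unions.

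## 1 Introduction

A learning algorithm makes two promises: its hypothesis will have a certain accuracy, and this will happen with a certain confidence $1-\delta$. The second promise is usually treated as a formality. To improve it, one runs the algorithm several times and tests the hypotheses on fresh data.

Goldman, Kearns and Schapire [9] studied a setting in which there is too little data for such a test. They showed that some classes of large Vapnik-Chervonenkis dimension can be *weakly* learned, to accuracy $\frac12+\frac1{\mathrm{poly}(n)}$, from a constant number of examples. For other classes, weak learning takes as many examples as strong learning. Their main open problem was to find a combinatorial parameter of the class that explains the difference.

We show that one class can exhibit both behaviors, depending on the confidence requested. For instance, there is a class of dimension $d$ for which $O(1)$ examples give weak learning with confidence 99%, while confidence 99.1% requires $\Omega(d)$ examples. The algorithm runs in polynomial time and outputs a randomized hypothesis. The lower bound allows unlimited computation, $2^{n/30}$ membership queries, and an exponentially small advantage.

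Such a jump can be placed in any interval of failure probabilities below $1/2$, and jumps can be superimposed. For every bounded non-increasing function $\alpha\ge0$ on $(0,1/2)$, some class has weak sample complexity with exponent $\alpha(\delta)$ at every continuity point of α. Above $1/2$, all constant failure probabilities are equivalent up to constant factors.

These results answer the question of [9] negatively under its two natural readings. No parameter of the class alone can describe weak sample complexity at two different values of $\delta\le1/2$. If we fix one $\delta<1/2$, a characterizing parameter must be bounded on two classes and unbounded on their union. The Vapnik-Chervonenkis dimension, the Littlestone dimension and margin complexity never behave this way.

The proofs associate a concept class with each directed graph. The target concept hides an arc $(a,b)$. A small sample says nothing about this arc, but it lets the learner bet on a ranking of the vertices. The learner beats random guessing if it ranks $a$ above $b$, and essentially no other strategy is available. The least achievable failure probability is therefore the value of a ranking game on the graph. Sections 5 to 7 prove this, Section 8 shows that these values are dense in $[0,1/2]$, and Sections 9 and 10 draw the conclusions.

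## 2 Definitions

A concept is a function $c:\{0,1\}^n\to\{-1,+1\}$, and a parameterized class is a sequence $C=(C_n)$ of sets of concepts. We identify a randomized hypothesis with its expected output $h:\{0,1\}^n\to[-1,1]$. Its *edge* for target $c$ and distribution $D$ is $\mathrm E_{x\sim D}[c(x)h(x)]$. Edge γ means accuracy $\frac12+\frac\gamma2$.

Let $M(C_n,\gamma,\delta)$ be the least $m$ with the following property. Some randomized algorithm, given $m$ independent labeled examples, outputs a hypothesis of edge at least γ with probability at least $1-\delta$, for every $c\in C_n$ and every $D$. We say that $C$ is *weakly learnable from $m(n)$ examples at δ* if $M(C_n,1/p(n),\delta)\le m(n)$ for some polynomial $p$ and all large $n$. We write $\mathrm{VCD}(C_n)$ for the Vapnik-Chervonenkis dimension.

Our directed graphs are finite and have at least one arc. They have no loops, but may have antiparallel arcs. A *ranking* is a linear order of the vertices. It *violates* the arc $(a,b)$ if it places $b$ above $a$. The *threshold* of a graph $G$ is

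$$\beta(G)=\min_{\mu}\ \max_{\text{arcs }e}\ \Pr_{R\sim\mu}[R\text{ violates }e]=\max_{\lambda}\ \min_{\text{rankings }R}\ \Pr_{e\sim\lambda}[R\text{ violates }e].\tag{1}$$

Here μ and λ range over distributions on rankings and on arcs, and the equality is the minimax theorem. A single arc has threshold $0$. A directed cycle of length $k$ has threshold $1/k$: every ranking violates an arc, and a random rotation violates exactly one, chosen uniformly.

We use one classical inequality (see [16]).

**Lemma 1 (Hilbert's inequality).** *Every finite matrix indexed by a set of integers, with entries $1/(r-r')$ for $r\ne r'$ and zero diagonal, has operator norm at most π.*

## 3 Previous Work

For fixed accuracy and confidence, strong learning takes $\Theta(\mathrm{VCD}(C_n))$ examples [7]. Schapire [17] proved that weak and strong learning are equivalent in polynomial time. Haussler, Kearns, Littlestone and Warmuth [10] showed that the choice of confidence does not affect polynomial learnability. For a weak learner of edge γ, their testing step uses on the order of $1/\gamma^2$ examples. This can far exceed the sample used by the learner itself.

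Goldman, Kearns and Schapire [9] proved that symmetric functions are weakly learnable from $O(\log(1/\delta))$ examples, while parities require $\Omega(n)$. They also gave a sufficient condition for lower bounds. Helmbold and Warmuth [12] showed that fewer than $2\,\mathrm{VCD}(C_n)$ examples suffice for weak prediction. Blanc, Hayderi, Koch and Tan [4] studied the sample cost of boosting *accuracy*. Blanc, Huang, Malkin and Servedio [5] observed that the usual procedure for boosting confidence fails under nasty noise. Our setting is noiseless, and our lower bound applies to all procedures. Impossibility results for characterizing other learning problems appear in [2, 14].

We borrow several tools.

- Our learner predicts on a small region and guesses elsewhere, which is the localization method of [9].
- Pairwise checks on rows of a symmetric bivariate polynomial come from key distribution and verifiable secret sharing [3, 6].
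- Lemma 4 uses the closure algorithm [11].
- The quantity $1-2\beta(G)$ is the best quality of a realization of $G$ by voters, studied by Alon [1].
- Section 8 is in the spirit of McLennan's theorem on the additivity of coalition power [15]. It uses multiscale arc weights, as in [8], and the comparison of triangular matrices with the Hilbert matrix [13].

## 4 A Simple Bound Above One Half

We first dispose of the range in which confidence can be boosted without testing.

**Theorem 2.** *For all $1/2<\delta_0<\delta_1<1$ there is a constant $K$ such that, for every class $C_n$ and every $\gamma>0$,*
$$M(C_n,\gamma/K,\delta_0)\le K\cdot M(C_n,\gamma,\delta_1).$$

**Proof:** Put $\eta=\delta_0-1/2$ and choose $r$ with $\delta_1^r\le\eta/2$. Run the given learner $r$ times to obtain $h_1,\dots,h_r$. Output $h=\frac1r\sum_j\xi_jh_j$, where the $\xi_j$ are independent and uniform in $[-1,1]$.

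With probability at least $1-\eta/2$, some $h_j$ has edge at least γ. Given such $h_1,\dots,h_r$, the edge of $h$ is a symmetric random variable with density at most $r/(2\gamma)$. So it is below $\eta\gamma/r$ with probability at most $1/2+\eta/2$. Take $K=r/\eta$. ∎

## 5 A Concept Class for Every Directed Graph

Let $F$ be the field with $N=2^{\lfloor n/10\rfloor}$ elements. Note that $F$ has characteristic two. Let $G$ have $k\le N$ vertices, which we identify with distinct elements of $F$. Fix integers $1\le t<q\le N$ and a set $W\subseteq F$ of size $q$. We define a class $C(G,t,q)$.

**Points.** A *point* is a tuple $x=(w,u,f,g)$. Here $w\in W$ is its *cell* and $u\in F$ is its *name*. The polynomials $f,g\in F[Y]$ have degree at most 3 and at most 2, respectively.

A point consists of nine field elements. We encode it as an $n$-bit string whose remaining bits hold a fixed *tag*. Strings that do not encode points are negative for every concept.

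For a vertex $i$, put
$$\phi_i(x)=i f^*+i^2u^3,$$
where $f^*$ is the coefficient of $Y^3$ in $f$. Two points $z=(w,u,f,g)$ and $x=(w,v,f',g')$ of the same cell, with $u\ne v$, are *$i$-linked* if

$$f(v)=f'(u)\qquad\text{and}\qquad g(v)+g'(u)=\phi_i(z)+\phi_i(x).\tag{2}$$

No other pairs are linked. This relation does not depend on the target concept.

**Seeds.** A *seed* for the arc $(a,b)$ is a pair $(P,Q)$ of symmetric polynomials in $F[X,Y]$ such that:

- $P$ has degree at most 3 in each variable, and its coefficient of $X^3Y^3$ is $a+b$;
- $Q$ has degree at most 2 in each variable.

A seed thus has $9+6=15$ free coefficients. Let $e(X)$ be the coefficient of $Y^3$ in $P$, and put $e_i(X)=i\,e(X)+i^2X^3$. Since $e_i+e_a=(i+a)\bigl(e+(i+a)X^3\bigr)$, we have the identity on which the construction rests:

$$\text{the coefficient of }X^3\text{ in }e_i+e_a\text{ is }(i+a)(i+b).\tag{3}$$

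In a cell $w$, the seed determines one point for each name $u\in F$:
$$\Gamma^+(u)=\bigl(w,\ u,\ P(u,Y),\ Q(u,Y)+e_a(u)\bigr).$$
Observe that $\phi_i(\Gamma^+(u))=e_i(u)$.

**Concepts.** A concept of $C(G,t,q)$ is specified by an arc $(a,b)$ and a seed $(P_w,Q_w)$ for that arc in each cell $w$. We require each of the 15 free coefficients to be a polynomial of degree at most $t$ in $w$. The positive points are the points $\Gamma_w^+(u)$ for $w\in W$ and $u\in F$.

Every concept has a circuit of size polynomial in $n$ and $t$. If the 15 polynomials are chosen uniformly, the seeds of any $t+1$ cells are independent and uniform.

**Lemma 3.** *Fix a concept with arc $(a,b)$.*

1. *Any two distinct positive points of a cell are $a$-linked.*
2. *If $i\ne b$, a negative point is $i$-linked to at most three positive points.*

**Proof:** Part 1 follows from the symmetry of $P$ and $Q$.

For part 2, suppose $x=(w,v,f',g')$ is $i$-linked to $\Gamma^+(u)$ for four values of $u$. The first equation of (2) gives $f'=P(v,Y)$, and hence $\phi_i(x)=e_i(v)$. By the second equation, the polynomial
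$$Q(v,Y)+g'(Y)+e_a(Y)+e_i(Y)+e_i(v)$$
has four roots. Its degree is at most three, so it is zero. Its cubic coefficient is $(i+a)(i+b)$ by (3), so $i=a$. Then $g'=Q(v,Y)+e_a(v)$, and $x=\Gamma^+(v)$ is positive. ∎

**Lemma 4.** *We have $t<\mathrm{VCD}(C(G,t,q))\le15t+18$. Moreover, an algorithm running in time polynomial in $n,t,m$ achieves expected error at most $(15t+18)/(m+1)$ from $m$ examples.*

**Proof:** Take the points $(w,0,0,0)$ in $t+1$ different cells. Each is positive exactly when $P_w(0,Y)=Q_w(0,Y)=0$. Their seeds can be chosen freely, so these points are shattered.

Now describe a concept by the vector $\xi\in F^{15t+18}$ that lists the coefficients of its 15 polynomials, followed by $a+b$, $a$ and $a^2$. A point $x=(w,u,f,g)$ is positive exactly when
$$f=P_w(u,Y)\qquad\text{and}\qquad g=Q_w(u,Y)+af^*+a^2u^3 .$$
These equations are linear in ξ, and so define an affine subspace $A_x$. The successive intersections of the subspaces of a shattered set are nonempty and strictly decreasing. This gives the upper bound on the dimension.

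The algorithm intersects the subspaces of its positive examples, and predicts $+1$ on $x$ exactly when $A_x$ contains the intersection. It never errs on a negative point. By the same chain argument, at most $15t+18$ of any $m+1$ examples are misclassified when the algorithm is trained on the other $m$. The error bound follows by exchangeability. ∎

## 6 Weak Learning from One Positive Example

**Theorem 5.** *Let $m\ge1$ and let $L\ge2$ be a power of two. There is an algorithm for $C(G,t,q)$ that uses $m$ examples and, for every target and distribution, achieves edge at least $1/(qL^{k+1})$ except with probability at most*
$$\beta(G)+(3/4)^m+\frac{8km}{L}.$$
*For fixed $G$, it runs in time polynomial in $n$, $m$ and $\log L$.*

**Proof:** Draw a ranking from an optimal distribution μ in (1). Give the vertex $i$ in position $j$ the weight $\theta_i=L^{-j}$, where position 1 is the top.

If no example is positive, output the constant $-1$. Otherwise let $z$ be the first positive example. Set $h(z)=1$, and for $x\ne z$ set
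$$h(x)=\max\{\theta_i: x\text{ is }i\text{-linked to }z\},$$
where the maximum of the empty set is $0$.

Fix a target with arc $(a,b)$ and a distribution $D$. If the positive points have total mass at most $1/4$, the constant $-1$ has edge at least $1/2$. Otherwise the sample lacks a positive example with probability at most $(3/4)^m$.

Let $p_w$ and $n_w$ be the positive and negative mass of cell $w$. For a positive point $z$, let $B(z)$ be the set of negative points that are $i$-linked to $z$ for some $i\ne b$. Lemma 3 gives $\sum_zD(B(z))\le3k$. Call a positive point $z$ of cell $w$ *typical* if
$$D(B(z))\le\frac L2D(z),\qquad n_w\le\frac L2p_w,\qquad p_w\ge\frac2{qL}.$$
The positive points violating these conditions have mass at most $6k/L$, $2/L$ and $2/L$, respectively. Since $k\ge2$, the sample contains an atypical positive point with probability at most $8km/L$.

Suppose that $z$ is typical and that the ranking puts $a$ above $b$. The latter fails with probability at most $\beta(G)$. By Lemma 3, $h\ge\theta_a$ on the positive points of the cell $w$ of $z$. On $B(z)$ we have $h\le1/L$. On the other negative points of the cell we have $h\le\theta_b\le\theta_a/L$. Outside the cell, $h=0$. So the edge is at least
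$$D(z)+\theta_a\bigl(p_w-D(z)\bigr)-\frac{D(B(z))}L-\frac{\theta_an_w}L\ \ge\ \Bigl(\frac12-\theta_a\Bigr)D(z)+\frac{\theta_ap_w}2\ \ge\ \frac1{qL^{k+1}}.$$
∎

## 7 Greater Confidence Requires Ω(VCD) Examples

We now show that $t$ examples give essentially no better confidence than a constant number does.

**Theorem 6.** *Let $\gamma>0$, and consider any algorithm for $C(G,t,q)$ that uses $t$ random examples and at most $r$ membership queries. For some target and distribution, its hypothesis has edge less than γ with probability at least*
$$\beta(G)-\frac{t^2}q-\frac{q+r}N-\frac3{\gamma\sqrt N}.$$

**Proof:** We first describe the negative points of the hard distribution. Given a seed for $(a,b)$, put $\Delta=e_a+e_b$. By (3), Δ has degree at most two. Let $\Gamma^-(u)$ be the point obtained from $\Gamma^+(u)$ by adding $\Delta(u)+\Delta(Y)$ to its last coordinate. If Δ is not constant, then $\Gamma^-(u)$ is negative, because each name has only one positive point in a cell. The quadratic coefficient of Δ is $(a+b)P_{23}$, where $P_{23}$ is the coefficient of $X^2Y^3$ in $P$.

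We need two lemmas about a single cell, and some notation. Write $\sigma=X+Y$ and $\rho=XY$. Let $\mathcal R_j$ be the space of symmetric polynomials of degree at most $j$ in each variable. These are exactly the polynomials of total degree at most $j$ in σ and ρ. Let $\mathcal R_j^0$ be the subspace with no $\rho^j$ term, or equivalently no $X^jY^j$ term. A symmetric polynomial $H$ satisfies $H(u,Y)=0$ if and only if it is divisible by
$$\ell_u=(X+u)(Y+u)=\rho+u\sigma+u^2 .$$

**Lemma 7.** *Fix an arc $(a,b)$, a cell, names $u\ne v$ and signs $y,y'$. Put $i=a$ if $y=y'$, and $i=b$ otherwise. For a uniform seed, $(\Gamma^y(u),\Gamma^{y'}(v))$ is uniform over the $i$-linked pairs of the cell with names $u,v$.*

*In particular, $\Gamma^y(u)$ is uniform over the points of the cell with name $u$. Given its value, $\Gamma^{y'}(v)$ is uniform over the $N^5$ points with name $v$ that are $i$-linked to it.*

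**Proof:** For $j\in\{2,3\}$, consider the linear map $H\mapsto(H(u,Y),H(v,Y))$ on $\mathcal R_j$. Its kernel is $\ell_u\ell_v\mathcal R_{j-2}$, so its image has dimension $\binom{j+2}2-\binom j2=2j+1$. The image therefore consists of all pairs $(f,f')$ of degree at most $j$ with $f(v)=f'(u)$. The kernel contains $\ell_u\ell_v\rho^{j-2}$, so prescribing the coefficient of $X^jY^j$ does not shrink the image.

Taking $j=3$, the third coordinates of the two points are uniform subject to the first equation of (2).

Now fix $P$. The last coordinates $(g,g')$ are a fixed translate of $(Q(u,Y),Q(v,Y))$. Taking $j=2$, they are uniform subject to the value of $g(v)+g'(u)$. If $y=y'$, this value is $e_a(u)+e_a(v)$. Otherwise it is
$$e_a(u)+e_a(v)+\Delta(u)+\Delta(v)=e_b(u)+e_b(v).$$
In both cases this is the second equation of (2). Finally, every point with name $u$ has exactly $N^3\cdot N^2$ $i$-linked partners with name $v$, which gives the remaining assertions. ∎

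**Lemma 8.** *Fix an arc, a cell, a sign $y'$ and a function $h$ with values in $[-1,1]$. Let the seed be uniform, either unconditionally or conditioned on the value of one point $\Gamma^y(u)$. Then*
$$\mathrm{Var}\Bigl[\frac1N\sum_vh\bigl(\Gamma^{y'}(v)\bigr)\Bigr]\le\frac2N,$$
*where the sum omits $v=u$ in the conditioned case.*

**Proof:** Each point $\Gamma^\pm(v)$ is an affine function of the seed. So the seed is uniform on a translate of a vector space $V$. Let $V_v\subseteq V$ be the subspace of directions that leave $\Gamma^{y'}(v)$ unchanged. We claim that any three of the $V_v$ span $V$.

Put $(\ell,j)=(\ell_u,1)$ in the conditioned case, and $(\ell,j)=(1,2)$ otherwise. The two spaces are described as follows.

| | $P$-parts of all directions | $Q$-parts of directions with $P$-part zero |
|---|---|---|
| $V$ | $\ell\,\mathcal R^0_{j+1}$ | $\ell\,\mathcal R_j$ |
| $V_v$ | $\ell\,\ell_v\mathcal R^0_j$ | $\ell\,\ell_v\mathcal R_{j-1}$ |

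The listed $P$-parts are those that preserve the relevant third coordinates. All of them occur: by the proof of Lemma 7, the set of last coordinates obtainable by varying $Q$ depends on $P$ only through the third coordinates.

Any three distinct $\ell_v$ span $\mathcal R_1$, by the Vandermonde determinant. Inspecting monomials shows that $\mathcal R_1\mathcal R_{j-1}$ spans $\mathcal R_j$, and that $\mathcal R_1\mathcal R_j^0$ spans $\mathcal R_{j+1}^0$ for $j\ge1$. So the sum of three spaces $V_v$ contains every direction of $V$ with $P$-part zero, and it attains every $P$-part of $V$. This proves the claim.

Regard $H_v=h(\Gamma^{y'}(v))$ as a function on the additive group $V$. It is invariant under $V_v$, so its Fourier transform is supported on characters trivial on $V_v$. By the claim, a nontrivial character lies in at most two of these supports. The Cauchy-Schwarz inequality and Parseval's identity give
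$$\mathrm{Var}\Bigl[\sum_vH_v\Bigr]=\sum_{\chi\ne1}\Bigl|\sum_v\widehat H_v(\chi)\Bigr|^2\le2\sum_v\sum_\chi|\widehat H_v(\chi)|^2\le2N.$$
∎

We return to the proof of Theorem 6. Draw the arc $(a,b)$ from an optimal distribution λ in (1), and draw the 15 polynomials uniformly. The target distribution outputs $\Gamma_w^y(u)$ for uniform $w\in W$, $y\in\{-1,+1\}$ and $u\in F$. We may assume that the algorithm draws its examples first and never queries one of them.

Consider an *ideal run*, in which the example $\Gamma_w^y(u)$ is labeled $y$ and every membership query is answered $-1$. Let $h$ be the resulting hypothesis, and put
$$Z=\frac1{2qN}\sum_{w,y,v}y\,h\bigl(\Gamma_w^y(v)\bigr).$$
The *view* consists of the algorithm's coins and the labeled examples $(z_j,y_j)$, where $z_j$ has cell $w_j$ and name $u_j$. In the ideal run, the view determines $h$ and all the queries.

The cells $w_1,\dots,w_t$ are distinct except with probability at most $t^2/q$. Condition on this event. By Lemma 7 and the independence of any $t+1$ seeds, two facts hold:

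- The view is independent of the arc.
- Given the view and the arc, the seed of any one cell is uniform subject only to the example in that cell, if there is one.

For each vertex $i$, define
$$\psi(i)=\frac1{2qN}\sum_{j=1}^ty_j\sum_{v\ne u_j}\operatorname{average}\{h(x): x\text{ has name }v\text{ and is }i\text{-linked to }z_j\}.$$
The function ψ depends only on the view.

Let $Z'$ be $Z$ without the terms having $(w,v)=(w_j,u_j)$ for some $j$. Then $|Z-Z'|\le1/N$. In a cell with no example, the terms for $y=+1$ and $y=-1$ cancel in expectation, since both points are uniform. Applying Lemma 7 to the other cells, we obtain
$$\mathrm E[Z'\mid\text{view, arc}]=\psi(a)-\psi(b).$$
Also, $Z'$ is a signed average of $2q$ quantities to which Lemma 8 applies. By the triangle inequality, its conditional standard deviation is at most $\sqrt{2/N}$.

Rank the vertices by decreasing ψ, breaking ties in a fixed way. The arc is independent of this ranking, so by (1) it is violated with probability at least $\beta(G)$. In that case $\psi(a)\le\psi(b)$, and therefore
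$$\mathrm E[\max(Z,0)\mid\text{view, arc}]\le\sqrt{2/N}+1/N\le3/\sqrt N.$$
By Markov's inequality, $Z\ge\gamma$ then has conditional probability at most $3/(\gamma\sqrt N)$.

It remains to compare the ideal run with the real one. They coincide, and $Z$ is the true edge, unless some $\Delta_w$ is constant or some query of the ideal run is positive. The first event has probability at most $q/N$, because $P_{23}$ is uniform in each cell.

For the second event, fix the view, the arc, and a query with cell $w$ and name $v$. There are three cases.

- If no example has this cell and name, then $\Gamma_w^+(v)$ is uniform on at least $N^5$ points.
- If a positive example has this cell and name, then the query is negative, since it differs from that example.
- If a negative example has this cell and name, then the query is positive for at most one value of $P_{23}$. This coefficient is still uniform, since the space $V$ of Lemma 8 contains a direction with $P$-part $\ell_v\sigma\rho$, whose $X^2Y^3$ coefficient is 1.

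So each query is positive with probability at most $1/N$. Subtracting the exceptional probabilities proves the bound on average over the targets, and hence for one of them. ∎

## 8 The Thresholds Are Dense

Cycles give the thresholds $1/2,1/3,1/4,\dots$. We now fill the gaps between them.

**Theorem 9.** *For all integers $1\le j\le\kappa/2$ and all $\eta>0$, some directed graph has $j/\kappa-\eta\le\beta(G)\le j/\kappa$.*

**Proof:** Let $R$ be a large power of two, and take the vertex set $\{1,\dots,R\}^\kappa$. Put an arc from $x$ to $x'$ if $x_i<x_i'$ in exactly $j$ coordinates and $x_i>x_i'$ in all the others. Rank the vertices in decreasing order of a uniformly chosen coordinate. This violates each arc with probability $j/\kappa$, which proves the upper bound.

For the lower bound, choose the pairs $(x_i,x_i')$ independently, giving each pair $(r,r')$ with $r\ne r'$ probability $1/(A|r-r'|)$. The normalizing constant is
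$$A=2\sum_{s=1}^{R-1}\frac{R-s}s\ge R\ln(R/2).$$
The signs $\epsilon_i=\operatorname{sign}(x_i-x_i')$ are independent and uniform. Let λ be the law of $(x,x')$ conditioned on exactly $j$ signs being negative. This is a distribution on arcs.

Fix any ranking. Let $\omega(x,x')$ be $+1$ if $x$ is above $x'$, and $-1$ if it is below. Put $\Psi(\epsilon)=\mathrm E[\omega(x,x')\mid\epsilon]$. This function is odd and bounded by 1. We show that it is nearly linear. Implied constants below depend only on κ.

For $J\subseteq\{1,\dots,\kappa\}$, the Fourier coefficient of Ψ is
$$\widehat\Psi(J)=\sum_{x\ne x'}\omega(x,x')K_J(x,x'),$$
where $K_J$ is a tensor product of κ matrices with zero diagonal.

- For $i\in J$, the factor has entries $1/(A(r-r'))$. By Lemma 1, its norm is $O(1/(R\log R))$.
- For $i\notin J$, the factor has entries $1/(A|r-r'|)$. Its norm is at most its largest row sum, which is $O(1/R)$.

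Hence $\|K_J\|=O\bigl(R^{-\kappa}(\log R)^{-|J|}\bigr)$.

Split the ranked list in half recursively. There are $\kappa\log_2R$ levels, and each pair of distinct vertices is separated exactly once. A block with upper half $U$ and lower half $U'$ contributes
$$\mathbf 1_U^{\mathsf T}K_J\mathbf 1_{U'}-\mathbf 1_{U'}^{\mathsf T}K_J\mathbf 1_U,$$
which has absolute value at most $\|K_J\|(|U|+|U'|)$. Each level therefore contributes at most $R^\kappa\|K_J\|$, and
$$|\widehat\Psi(J)|=O\bigl((\log R)^{1-|J|}\bigr).$$

Since Ψ is odd, it has no constant term. So, uniformly over rankings and sign vectors,
$$\Psi(\epsilon)=\sum_i\widehat\Psi(\{i\})\,\epsilon_i+O(1/\log R).$$
Setting all signs to $+1$ gives $\sum_i\widehat\Psi(\{i\})\le1+O(1/\log R)$. Under λ, each $\epsilon_i$ has mean $1-2j/\kappa\ge0$. Thus
$$\mathrm E_\lambda[\omega]\le1-2j/\kappa+O(1/\log R).$$
Every ranking therefore violates an arc drawn from λ with probability at least $j/\kappa-O(1/\log R)$. ∎

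## 9 Every Monotone Dependence on Confidence Occurs

We can now prove the main results. For the finitely many $n$ at which a construction below is undefined, let $C_n$ contain only the constant $-1$.

**Theorem 10.** *Fix $0<\delta_0<\delta_1<1$ with $\delta_0<1/2$, and a polynomial $t(n)$ with positive integer values. There is a class $C$ of polynomial-size circuits, strongly learnable in polynomial time and with $\mathrm{VCD}(C_n)=\Theta(t(n))$, such that for all large $n$:*

1. *A polynomial-time algorithm using $O\bigl(\log\frac2{\delta_1-\delta_0}\bigr)$ examples outputs a randomized hypothesis of edge $\Omega(1/t(n)^2)$ with probability at least $1-\delta_1$. The constant in the edge depends on $\delta_0$ and $\delta_1$.*
2. *No algorithm using $t(n)$ examples and $2^{n/30}$ membership queries achieves edge $2^{-n/30}$ with probability at least $1-\delta_0$ for all targets and distributions.*

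**Proof:** Put $\eta=\delta_1-\delta_0$. By Theorem 9, choose $G$ with $\delta_0<\beta(G)<\delta_0+\eta/2$. Let $C_n=C(G,t,q)$, where $t=t(n)$ and $q=\lceil2t^2/(\beta(G)-\delta_0)\rceil$. Lemma 4 gives the dimension and, with Markov's inequality, strong learnability.

For part 1, apply Theorem 5 with constants $m$ and $L$ such that $(3/4)^m\le\eta/4$ and $8km/L\le\eta/4$.

For part 2, note that $N\ge2^{n/10-1}$. Theorem 6 then gives failure probability at least $(\beta(G)+\delta_0)/2-o(1)$, which exceeds $\delta_0$ for large $n$. ∎

The example in the introduction comes from the cycle of length 101. We next combine many graphs in one class.

**Theorem 11.** *Let $\tau(n,\delta)$ be a positive integer for each $n$ and each $\delta\in(0,1/2)$. Suppose that τ is non-increasing in δ and that $\tau(n,\delta)\le n^B$ for a constant integer $B$. Then there is a class $C$ of polynomial-size circuits with the following property. For all fixed $0<\delta^-<\delta<\delta^+<1/2$, there is a constant $K$ such that for all large $n$,*
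$$\tau(n,\delta^+)\ <\ M(C_n,2^{-n/30},\delta)\ \le\ M(C_n,n^{-2B-2},\delta)\ \le\ K\,\tau(n,\delta^-).$$

**Proof:** By Theorem 9, fix graphs $G_1,G_2,\dots$ whose thresholds $\beta_j$ form a dense subset of $(0,1/2)$. Let $J(n)$ be the largest $J\le\log n$ such that each of $G_1,\dots,G_J$ has at most $\sqrt{\log n}$ vertices. Then $J(n)\to\infty$. Put $t_j=\tau(n,\beta_j)$ and
$$C_n=\bigcup_{j\le J(n)}C(G_j,t_j,nt_j^2),$$
where the $j$th class is encoded with tag $j$.

For the first inequality, fix $j$ with $\delta<\beta_j<\delta^+$. By Theorem 6, any algorithm using $t_j\ge\tau(n,\delta^+)$ examples fails on the $j$th class with probability at least $\beta_j-o(1)>\delta$. The middle inequality holds because $2^{-n/30}\le n^{-2B-2}$ for large $n$.

For the last inequality, put $\eta=\delta-\delta^-$ and choose a constant $m$ with $(3/4)^m\le\eta/2$. Draw $m$ examples, and output the constant $-1$ if none is positive. Otherwise the tag of a positive example reveals the index $j$ of the target's class. There are two cases.

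*Case $\beta_j\le\delta^-$.* Continue as in Theorem 5, with $L$ a power of two between $\log n$ and $2\log n$. Since $k\le\sqrt{\log n}$, the total failure probability is at most $\delta^-+\eta/2+o(1)\le\delta$. Also $L^{k+1}\le n$ for large $n$, so the edge is at least $n^{-2B-2}$.

*Case $\beta_j>\delta^-$.* Here $t_j\le\tau(n,\delta^-)$. Run the algorithm of Lemma 4 on $\lceil4(15\tau(n,\delta^-)+18)/\delta^-\rceil$ fresh examples. By Markov's inequality, its edge is at least $1/2$ except with probability $\delta^-$. As in Theorem 5, the first step adds at most $\eta/2$ to the failure probability. ∎

Define the *weak sample exponent* $\alpha_C(\delta)$ as the infimum of those $\alpha\ge0$ for which $C$ is weakly learnable from $O(n^\alpha)$ examples at δ.

**Corollary 12.** *For every class of polynomial dimension, $\alpha_C$ is bounded, non-increasing, and constant on $(1/2,1)$. Conversely, every bounded non-increasing function $\alpha:(0,1/2)\to[0,\infty)$ agrees at all its continuity points with $\alpha_C$ for some class $C$ of polynomial-size circuits.*

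**Proof:** Boundedness follows from [7], monotonicity from the definition, and constancy from Theorem 2. For the converse, apply Theorem 11 with $\tau(n,\delta)=\lceil n^{\alpha(\delta)}\rceil$, and let $\delta^-$ and $\delta^+$ tend to δ. ∎

## 10 Obstacles to a Characterization of Weak Sample Complexity

One might hope to avoid these phenomena by fixing δ, or by considering only classes that are easy at every δ. The smallest instance of our construction shows that neither step restores the usual behavior of a dimension.

**Theorem 13.** *There are classes $C'$ and $C''$ of dimension $\Theta(n)$, each weakly learnable in polynomial time from $O(\log(2/\delta))$ examples at every fixed δ, whose union requires $\Omega(n)$ examples at every fixed $\delta<1/2$.*

**Proof:** Take $t=n$ and $q=n^3$. Let $C'$ and $C''$ be the classes of the single arcs $(0,1)$ and $(1,0)$, with the same cells and tag. Both graphs have threshold $0$. So Theorem 5 applies with $m=O(\log(2/\delta))$ and $L=O(m/\delta)$. The union is the class of the cycle of length two, which has threshold $1/2$. Theorem 6 gives the lower bound. ∎

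Let $\dim$ be any numerical parameter of concept classes. Say that it *characterizes weak sample complexity at δ* if, for every class $C$ of polynomial-size circuits, $\dim(C_n)$ is bounded exactly when $C$ is weakly learnable from $O(1)$ examples at δ. This is a minimal requirement. It follows from a characterization up to constant factors, or up to polynomials.

**Corollary 14.** *No parameter characterizes weak sample complexity at two different values of $\delta\in(0,1/2]$. If a parameter characterizes it at even one $\delta<1/2$, then $\dim(C_n'\cup C_n'')$ is not bounded by any non-decreasing function of $\dim(C_n')$ and $\dim(C_n'')$.*

**Proof:** The first assertion follows from Theorem 10 with $t(n)=n$. The second follows from Theorem 13. ∎

Corollary 14 leaves room for a parameter that both depends on δ and is unstable under unions. It also says nothing about deterministic hypotheses, a fixed target distribution, or learners judged by their expected edge.

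One quantitative question remains open. Suppose a class is learnable to edge γ from $O(1)$ examples at some $\delta<1/2$. How many examples are needed to learn it weakly at $\delta/2$? Hypothesis testing shows that $O(\gamma^{-2})$ suffice, and Theorem 10 shows that $\Omega(\gamma^{-1/2})$ can be necessary.
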